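\documentclass[12pt]{article}

\usepackage[authoryear]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage{bm}

\newcommand{\Es}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{{\rm d}}
\newcommand{\bb}{\bm{\beta}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Exact ordering of the LR, Wald, score and gradient tests in dispersion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the dispersion models in which two of the likelihood ratio, Wald, score and gradient statistics obey the same inequality for every sample, linear design and hypothesis on the regression parameters. Under mild regularity conditions, any such inequality involving the Wald or the score statistic characterises the normal linear model. The likelihood ratio and gradient statistics are ordered if and only if the unit deviance, on the scale of the link, is $(y-\eta)^2/V(y)$, and they then coincide when the precision is known. We construct an infinite-dimensional family of such models by stopping a Brownian motion with drift. For $V$ with monotone tails, a model exists at every precision if and only if $V$ vanishes at the finite ends of its domain and is $o(y^2/\log\log|y|)$ at the infinite ends. With three exceptions, the smooth members of the family are neither exponential nor proper dispersion models.
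\end{abstract}

\section{Introduction}\label{introduction}

Dispersion models (DMs) were proposed by \cite{Jorgensen1987} in order to carry the analysis of deviance beyond generalised linear models. A continuous DM on an open interval $\Omega$ has density
\begin{equation}\label{dens}
f(y;\eta,\phi)=a(y,\phi)\exp\{-\phi\, d(y,\eta)/2\},\qquad y,\eta\in\Omega,\quad \phi>0,
\end{equation}
where $\eta$ is the position, $\phi$ is the precision and $a\geq0$. The unit deviance $d$ vanishes for $y=\eta$ and is positive otherwise. The model is exponential (an EDM) if $d(y,\eta)=z(y)h_1(\eta)+h_2(\eta)+h_3(y)$ for some functions $z,h_1,h_2,h_3$. It is proper (a PDM) if $a(y,\phi)=a_1(y)a_2(\phi)$. \citet[p.~8]{Jorgensen1997} noted that the other DMs are poorly understood, for want of examples.

Regression hypotheses in DMs can be tested with the likelihood ratio (LR), Wald and score statistics, or with the gradient statistic of \cite{Terrell2002}. \cite{LF2011} expanded the four local power functions to order $n^{-1/2}$ and found that no test dominates throughout the class. Their numerical study of von Mises regression nevertheless shows a steady pattern. In 74 of the 75 settings in their tables of null rejection rates, the score and gradient tests reject less often than the LR test, which rejects less often than the Wald test. The statistics come in the same order for every hypothesis in their data analysis. In the normal linear model this pattern is a theorem \citep{Savin1976,BerndtSavin1977,Breusch1979}. We ask in which other DMs it, or any other ordering of two of the statistics, holds exactly.

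Our first result answers this question. Five of the six pairs are ordered only in the normal linear model. The LR and gradient statistics are ordered precisely when
\begin{equation}\label{quad}
d(y,\eta)=\frac{(y-\eta)^2}{V(y)}
\end{equation}
on the scale of the link, and we call such a model \emph{quadratic}. Its total deviance has the form of the modified chi-square of \cite{Neyman1949}, which is usually regarded as an approximation to a deviance. It is not evident that (\ref{quad}) can be exact outside a few known cases, because the single function $a$ must normalise (\ref{dens}) for all $\eta$. Our second result constructs $a$ for a large class of functions $V$ and, under a monotonicity condition on the tails, gives a necessary and sufficient condition for its existence.

It is classical that the LR, Wald and score statistics agree when the log-likelihood is quadratic \citep{Buse1982}, and that this happens in inverse Gaussian regression with reciprocal link \citep[see][]{Whitmore1983}. Exact coincidences among other tests were characterised by \cite{BBL2002} and \cite{BH2026}, for one-parameter exponential families without covariates. DMs that are neither exponential nor proper were obtained by \cite{Labouriau2020}, following \cite{CLB2021}. That construction starts from a proper location model and perturbs its normalising function at a precision where a Fourier transform has a zero, so the deviance remains that of a PDM. The deviances found here, with three exceptions, belong to no PDM and no EDM. Our construction uses standard tools of sequential analysis \citep{Lerche1986}, and is in the spirit of the description of the von Mises law as a Brownian exit distribution \citep{GordonHudson1977}. The normalising equation turns out to be a form of the first passage equation used by \cite{Shepp1967}, for which \cite{CFH2023} studied uniqueness. We need instead to know when it has a solution. To our knowledge, neither the classification nor the existence criterion has appeared before.

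Section \ref{background} defines the statistics and Section \ref{DMs} lists the assumptions. The orderings are classified in Section \ref{orderings}, and the existence problem is solved in Section \ref{existence}. Section \ref{special} treats special cases, including a new model in closed form. Section \ref{power} draws the consequences for power, and Section \ref{conclusions} concludes.

\section{Background}\label{background}

We absorb the link into (\ref{dens}) by applying it to both the response and the position parameter. This multiplies $a$ by a Jacobian and changes none of the statistics. A model therefore means a DM together with a link.

Let $y_1,\ldots,y_n$ be independent, with common precision $\phi$ and positions $\eta_l=o_l+\bm{x}_l^\top\bb$. The offsets $o_l$ are known, the design has full rank, and $\bb$ ranges over the vectors for which every $\eta_l$ lies in $\Omega$. Write $\bb=(\bb_1^\top,\bb_2^\top)^\top$, where $\bb_1$ may be empty, and consider $\mathcal{H}_0:\bb_2=\bb_{20}$. Primes on $d$ denote derivatives with respect to $\eta$. Put $w(\eta,\phi)=\Es\{d''(Y,\eta)\}/2$ and
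\[
D(\bb)=\sum_l d(y_l,\eta_l),\qquad \bm{u}=-\frac12\frac{\partial D}{\partial\bb},
\]
\[
\bm{I}=\sum_l w(\eta_l,\phi)\bm{x}_l\bm{x}_l^\top,\qquad
\bm{J}=\frac12\sum_l d''(y_l,\eta_l)\bm{x}_l\bm{x}_l^\top .
\]
Thus $\phi\bm{u}$ is the score for $\bb$, and $\phi\bm{I}$ and $\phi\bm{J}$ are its expected and observed information. Hats and tildes refer to the unrestricted and restricted maximum likelihood estimates, and a superscript $22$ denotes a block of the inverse matrix. With $\ell$ the log-likelihood, the LR, Wald, score and gradient statistics are
\begin{align*}
S_1&=2\{\ell(\widehat{\bb},\widehat\phi)-\ell(\widetilde{\bb},\widetilde\phi)\},&
S_2&=\widehat\phi\,(\widehat{\bb}_2-\bb_{20})^\top(\widehat{\bm{I}}^{22})^{-1}(\widehat{\bb}_2-\bb_{20}),\\
S_3&=\widetilde\phi\,\widetilde{\bm{u}}_2^\top\widetilde{\bm{I}}^{22}\widetilde{\bm{u}}_2,&
S_4&=\widetilde\phi\,\widetilde{\bm{u}}_2^\top(\widehat{\bb}_2-\bb_{20}).
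\end{align*}
We write $S_2^o$ and $S_3^o$ for the versions with $\bm{J}$ in place of $\bm{I}$. The precision may be estimated or known. If it is known, $\widehat\phi=\widetilde\phi=\phi$. In both cases $\widehat{\bb}$ and $\widetilde{\bb}$ minimise $D$, and we put $\Delta=D(\widetilde{\bb})-D(\widehat{\bb})$.

Two statistics are \emph{ordered} in a model if one of them never exceeds the other, whatever the sample size, design, offsets, null hypothesis and sample, provided that the estimates exist and the statistics are defined. For known precision, this is required at every $\phi>0$.

\section{Dispersion models}\label{DMs}

We use the following conditions, in which $V(y)=2/d''(y,y)$ is the unit variance function and $c=\log a$.
\begin{itemize}
\item[(A1)] The function $d$ and its first four derivatives in $\eta$ are continuous on $\Omega^2$. For each $y$, $d''(y,y)>0$ and $d(y,\cdot)$ is bounded away from zero outside every neighbourhood of $y$.
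\item[(A2)] For each $y$, $c(y,\cdot)$ is finite, continuous and bounded above on $(0,1]$. As $\phi\to\infty$, $c(y,\phi)\to\infty$ and $c(y,\phi)/\phi\to0$.
\item[(A3)] The function $a$ is positive, $w$ is finite, positive and continuous, and $w(\eta,\phi)\to1/V(\eta)$ as $\phi\to\infty$.
\end{itemize}
The limits in (A2) and (A3) are weak forms of the usual small dispersion asymptotics \citep{Jorgensen1997}. The conditions hold, for instance, in the normal, gamma, inverse Gaussian and von Mises models with their usual links. No concavity of the likelihood is assumed.

The next lemma controls the estimated precision. Part (i) is the argument of \cite{Breusch1979}. Part (ii) uses observations with $\bm{x}_l=\bm{0}$, which do not alter $\widehat{\bb}$, $\widetilde{\bb}$, $\Delta$, or the functions $\bm{u}$, $\bm{I}$ and $\bm{J}$.

\begin{lemma}\label{lem:phi}
(i) We always have $\widetilde\phi\Delta\leq S_1\leq\widehat\phi\Delta$.

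(ii) Assume (A1) and (A2). Fix a regression sample for which $\widehat{\bb}$ exists, and fix $R,\kappa>0$. One can add observations with $\bm{x}_l=\bm{0}$ so that $\widehat\phi$ exists, is unique and is at least $R$, and so that, for every null hypothesis with $\Delta$ small enough, $\widetilde\phi$ exists and every choice of it satisfies
\begin{equation}\label{phis}
(1-\kappa\Delta)\widehat\phi\leq\widetilde\phi\leq\widehat\phi .
\end{equation}
\end{lemma}

\begin{proof}
Part (i) follows from $\ell(\widehat{\bb},\widehat\phi)\geq\ell(\widehat{\bb},\widetilde\phi)$ and $\ell(\widetilde{\bb},\widetilde\phi)\geq\ell(\widetilde{\bb},\widehat\phi)$.

For (ii), let $C(\phi)=\sum_l c(y_l,\phi)$ and $D_0=D(\widehat{\bb})$ refer to the original sample. Add $M$ copies of a response $y_*$ with a common offset $o$, and write $c_*=c(y_*,\cdot)$. By the choice of $o$, the number $e=d(y_*,o)$ can take any value in some interval $(0,e_0)$. The estimates $\widehat\phi$ and $\widetilde\phi$ maximise
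\[
Q_z(\phi)=Mc_*(\phi)+C(\phi)-\phi(D_0+z)/2
\]
for $z=Me$ and $z=Me+\Delta$, respectively.

Choose $\phi_1>R$ with $c_*(\phi_1)\geq2+\sup_{(0,R]}c_*$, and then $0<e_1<\min(e_0/2,1/\phi_1)$. Uniformly in $z\in[Me_1,2Me_1]$,
\[
Q_z(\phi_1)\geq M\{c_*(\phi_1)-1\}-O(1),\qquad \sup_{(0,R]}Q_z\leq M\{c_*(\phi_1)-2\}+O(1).
\]
By (A2), $Q_z(\phi)\leq-M\phi e_1/4$ beyond a threshold that does not depend on $M$. Hence there is a fixed $R'$ such that, for large $M$, the maximisers of $Q_z$ form a nonempty compact subset of $[R,R']$.

If $z<z'$, every maximiser at $z'$ is at most every maximiser at $z$. So the logarithm $\lambda(z)$ of the smallest maximiser is nonincreasing, and it falls by at most $\log(R'/R)$ over an interval of length $Me_1$. For large $M$ there is therefore an interior point $z_0$ at which $\lambda$ is differentiable with $|\lambda'(z_0)|<\kappa$. Take $e=z_0/M$. Continuity of $\lambda$ at $z_0$ makes $\widehat\phi$ unique. For small $\Delta$ we have $\log\widehat\phi\geq\log\widetilde\phi\geq\lambda(z_0+\Delta)\geq\log\widehat\phi-\kappa\Delta$, which gives (\ref{phis}).
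\end{proof}

When the precision is known, the conclusion of (ii) holds trivially on taking $\phi\geq R$. The two cases can thus be treated together.

\section{Exact orderings in DMs}\label{orderings}

\begin{theorem}\label{thm:order}
Assume (A1), and also (A2) if the precision is estimated.

(a) The statistics $S_1$ and $S_4$ are ordered if and only if the model is quadratic. The same holds for $S_2^o$ or $S_3^o$ paired with $S_1$ or $S_4$. In a quadratic model,
\begin{equation}\label{chain}
S_3^o=S_4=\widetilde\phi\Delta\;\leq\; S_1\;\leq\;\widehat\phi\Delta=S_2^o,
\end{equation}
with equality throughout if the precision is known.

(b) Assume also (A3). Any one of the five pairs from $S_1,S_2,S_3,S_4$ other than $(S_1,S_4)$ is ordered if and only if the model is normal with identity link.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} This part uses none of (A1)--(A3). In a quadratic model, $\bm{J}=\sum_l\bm{x}_l\bm{x}_l^\top/V(y_l)$ is free of $\bb$, and $D(\bb)=D(\widehat{\bb})+(\bb-\widehat{\bb})^\top\bm{J}(\bb-\widehat{\bb})$. Hence $\widetilde{\bm{u}}=\bm{J}(\widehat{\bb}-\widetilde{\bb})$. Since $\widetilde{\bm{u}}_1=\bm{0}$, we get $\widehat{\bb}_2-\bb_{20}=\bm{J}^{22}\widetilde{\bm{u}}_2$ and $\Delta=\widetilde{\bm{u}}_2^\top(\widehat{\bb}_2-\bb_{20})$. This gives the equalities in (\ref{chain}), and Lemma \ref{lem:phi}(i) gives the inequalities. In the normal model $\bm{I}=\bm{J}$, so all six pairs are ordered.

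\emph{Necessity in (a).} Fix $y,\eta\in\Omega$ and consider a regression with one parameter $\beta$ and all offsets equal to $\eta$. It has three observations with response $y$ and covariates $2,-1,-1$, and $N$ pairs of observations with response $\eta$ and covariates $1,-1$. For $H=D/2$ we have $H'(0)=0$ and
\[
j=H''(0)=3d''(y,\eta)+2N/V(\eta),\qquad h=H'''(0)=3d'''(y,\eta).
\]
For some constant $C>0$, the first three observations contribute at least $-C\min(\beta^2,1)$ to $H(\beta)-H(0)$, and by (A1) each pair contributes at least $C^{-1}\min(\beta^2,1)$. We fix $N$ so large that $j>0$ and $\widehat\beta=0$ is the unique global minimiser. We then apply Lemma \ref{lem:phi}(ii) and test $\beta=\delta$.

As $\delta\to0$, we have $\Delta=j\delta^2+h\delta^3/3+o(|\delta|^3)$ and $\widetilde\phi=\widehat\phi\{1+O(\delta^2)\}$. Also $S_4=\widetilde\phi\,\delta H'(\delta)$ and $S_3^o=\widetilde\phi H'(\delta)^2/H''(\delta)$. Up to errors $o(|\delta|^3)$, it follows that
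\[
\frac{S_1}{\widehat\phi}=j\delta^2+\frac{h\delta^3}{3},\qquad
\frac{S_4}{\widehat\phi}=j\delta^2+\frac{h\delta^3}{2},\qquad
\frac{S_2^o}{\widehat\phi}=\frac{S_3^o}{\widehat\phi}=j\delta^2 .
\]
Since $\delta$ may have either sign, an ordering of any pair listed in (a) forces $h=0$. Thus $d'''\equiv0$. Together with $d(y,y)=d'(y,y)=0$, this gives (\ref{quad}).

\emph{Necessity in (b): reduction to a canonical exponential family.} In the same regression put $I=(6+2N)w(\eta,\widehat\phi)$. The limits of $S_i/(\widehat\phi\delta^2)$, for $i=1,2,3,4$, are $j$, $I$, $j^2/I$ and $j$. For each of the five pairs, the difference of the two limits is $j-I$ times a factor whose sign depends only on the pair. An ordering therefore gives a fixed $\varsigma\in\{-1,1\}$ such that $\varsigma(j-I)\leq0$ in all these regressions. Now
\[
j-I=6\Bigl\{\frac{d''(y,\eta)}2-\frac1{V(\eta)}\Bigr\}+(6+2N)\Bigl\{\frac1{V(\eta)}-w(\eta,\widehat\phi)\Bigr\}.
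\]
Let $R\to\infty$ in Lemma \ref{lem:phi}, keeping $N$ fixed. By (A3), the continuous function $y\mapsto\varsigma\{d''(y,\eta)/2-1/V(\eta)\}$ is nonpositive. Taking $y=\eta$ instead shows that $\varsigma\{w(\eta,\phi)-1/V(\eta)\}\geq0$ for some $\phi$. This last quantity is the expectation of that function under a positive density. The function therefore vanishes, so $d''(y,\eta)=2/V(\eta)$ and $\bm{I}=\bm{J}$.

Put $K=1/V$ and choose $b$ with $b''=K$. Then $d(y,\eta)=2\{b(\eta)-b(y)-b'(y)(\eta-y)\}$, and $Z=b'(Y)$ satisfies
\begin{equation}\label{mgf}
\Es_{\eta_0}\exp\{\phi(\eta-\eta_0)Z\}=\exp[\phi\{b(\eta)-b(\eta_0)\}],\qquad \eta,\eta_0\in\Omega .
\end{equation}
We shall use the following fact:
\begin{equation}\label{steep}
\text{corresponding ends of $\Omega$ and $b'(\Omega)$ cannot both be finite.}
\end{equation}
Suppose that the right ends $\eta^*$ and $\mu^*$ were finite. Since $Z<\mu^*$, the exponentially tilted law in (\ref{mgf}) exists for all $\eta\geq\eta_0$. Its mean increases with $\eta$ and is less than $\mu^*$ at $\eta=\eta^*$. But this mean equals $b'(\eta)$ on $\Omega$, and $b'(\eta)\to\mu^*$. This is a contradiction, and the left ends are treated in the same way.

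It now suffices to show that $K$ is constant, for then (\ref{steep}) gives $\Omega=\R$ and (\ref{mgf}) gives normality. For the four pairs other than $(S_2,S_3)$, part (a) applies because $\bm{I}=\bm{J}$. It gives $d'''\equiv0$, so $K$ is constant.

\emph{The case $S_2\leq S_3$.} Take two observations with response and offset $\eta$ and covariates $\pm1$, apply Lemma \ref{lem:phi}(ii), and test $\beta=\delta$. Here $H(\beta)=b(\eta+\beta)+b(\eta-\beta)-2b(\eta)$, so
\[
S_2/\widehat\phi=2K\delta^2,\qquad S_3/\widetilde\phi=2K\delta^2-K''\delta^4/3+o(\delta^4),
\]
with $K$ and $K''$ evaluated at $\eta$. As $\widetilde\phi\leq\widehat\phi$, we get $K''\leq0$. A positive concave function is bounded near any finite end of its domain, so $b'$ would have a finite limit at such an end. By (\ref{steep}), $\Omega=\R$. A positive concave function on $\R$ is constant.

\emph{The case $S_3\leq S_2$.} Let $\tau(\mu)=\dd\eta/\dd\mu=1/K$, regarded as a function of $\mu=b'(\eta)$. Take two observations with the same response $y$ and predictors $\beta_1\pm\beta_2$, and apply Lemma \ref{lem:phi}(ii). Put $\mu=b'(y)$ and test $\beta_2=\delta$, where $2\delta=\int_{\mu-\epsilon}^{\mu+\epsilon}\tau$. We have $\widehat{\bb}=(y,0)^\top$, and the restricted fitted means are $\mu\pm\epsilon$. Since the design matrix is square, $S_3/\widetilde\phi$ is Pearson's statistic. Thus
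\begin{align*}
S_2/\widehat\phi&=2\delta^2/\tau(\mu)=2\tau\epsilon^2+\tfrac23\tau''\epsilon^4+o(\epsilon^4),\\
S_3/\widetilde\phi&=\epsilon^2\{\tau(\mu+\epsilon)+\tau(\mu-\epsilon)\}=2\tau\epsilon^2+\tau''\epsilon^4+o(\epsilon^4),
\end{align*}
and $\Delta=2\tau\epsilon^2+o(\epsilon^2)$. By (\ref{phis}), the ordering implies $\tau''\leq12\kappa\tau^2$. As $\kappa$ is arbitrary, $\tau$ is concave. At a finite end of $b'(\Omega)$ it would be bounded, and $\eta$ would have a finite limit. By (\ref{steep}), $b'(\Omega)=\R$, so $\tau$ and $K$ are constant.
\end{proof}

The violations produced in this proof are strict. If $c$ is jointly continuous and the bounds in (A1) and (A2) hold locally uniformly in $y$, the sets of maximisers are upper semicontinuous in the sample, and each violation persists on an open set of samples. In that case Theorem \ref{thm:order} is unchanged if the orderings are required only with probability one.

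\section{Existence of quadratic DMs}\label{existence}

In this section $V$ is a positive continuous function on $\Omega$, of class $C^2$ except at isolated points. We call $V$ \emph{admissible at $\phi$} if some measurable $a(\cdot,\phi)\geq0$ makes (\ref{dens}), with the deviance (\ref{quad}), a probability density for every $\eta\in\Omega$. For the converse statements we use a condition on the tails.
\begin{itemize}
\item[(B)] Near each end of $\Omega$, $V$ is constant or strictly monotone. Near each infinite end, $V(y)/y^2$ is monotone.
\end{itemize}

\begin{theorem}\label{thm:exist}
(a) If $V(y)\to0$ at each finite end of $\Omega$ and $V(y)=o(y^2/\log\log|y|)$ at each infinite end, then $V$ is admissible at every $\phi>0$.

(b) Under (B), $V$ is admissible at a given $\phi$ if and only if $V(y)\to0$ at each finite end and, at each infinite end, $V(y)=o(y^2)$ and
\begin{equation}\label{test}
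\int V(y)^{-1/2}\exp\Bigl\{-\frac{\phi y^2}{2V(y)}\Bigr\}\dd y\quad\text{converges.}
\end{equation}

(c) Under (B), the conditions in (a) are necessary for admissibility at every $\phi>0$.
\end{theorem}

Up to a constant, the integrand in (\ref{test}) is the saddlepoint approximation to the density at $\eta=0$. The proof rests on two lemmas. The first gives the construction.

\begin{lemma}\label{lem:construct}
Suppose that $V\to0$ at each finite end, and put $V=0$ outside $\Omega$. Suppose also that a Brownian motion $B$ started at any point satisfies, almost surely,
\begin{equation}\label{transient}
V(B_s)<\phi s\quad\text{for all large }s.
\end{equation}
Let $X_t=\eta t+W_t$, where $W$ is a standard Brownian motion and $\eta\in\Omega$, and define
\[
T=\inf\{t>0:\ tV(X_t/t)\geq\phi\},\qquad Y=X_T/T .
\]
Then $Y$ has a density of the form (\ref{dens}) with the deviance (\ref{quad}).
\end{lemma}

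\begin{proof}
By time inversion, $B_s=sX_{1/s}$ is a Brownian motion started at $\eta$, so (\ref{transient}) gives $T>0$. Since $V(X_t/t)\to V(\eta)>0$ as $t\to\infty$, we also have $T<\infty$. The extended $V$ is continuous, so $TV(Y)=\phi$. In particular $Y\in\Omega$, and
\[
(T,X_T)=\Gamma(Y),\qquad\text{where }\Gamma(y)=\bigl(\phi/V(y),\,\phi y/V(y)\bigr).
\]
Fix $\eta_0\in\Omega$. As $T$ is finite under both drifts, the likelihood ratio of $\eta$ to $\eta_0$ for the path stopped at $T$ is
\[
\exp\{(\eta-\eta_0)X_T-(\eta^2-\eta_0^2)T/2\}
=\exp\Bigl[-\frac{\phi\{(Y-\eta)^2-(Y-\eta_0)^2\}}{2V(Y)}\Bigr].
\]
If $Y$ has a density $f_0$ under $\eta_0$, we may therefore take $a(y,\phi)=f_0(y)\exp\{\phi d(y,\eta_0)/2\}$. It remains to show that the law of $Y$ gives no mass to Lebesgue null sets. It has no atoms, because $X$ almost surely misses any given point $\Gamma(y)$. So we can ignore the points where $V$ is not $C^2$.

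Consider first a compact interval on which $V'$ is continuous and nonzero. Over it, $\Gamma$ traces the graph of a $C^1$ function $x=\gamma(t)$, $t_1\leq t\leq t_2$. If $Y$ is interior to the interval, $T$ is the first zero of $X_t-\gamma(t)$ after $t_1$. Almost surely $X_{t_1}\neq\gamma(t_1)$. Given $X_{t_1}$, the Cameron--Martin theorem shows that the law of $X_t-\gamma(t)$ on $[t_1,t_2]$ is equivalent to that of a Brownian motion. Its first zero therefore avoids any given null set almost surely. Since $T=\phi/V(Y)$ and $\phi/V$ maps null subsets of the interval to null sets, the same is true of $Y$.

Consider next a point $y_0$ with $V'(y_0)=0$, in a compact interval on which $V$ is $C^2$, and put $(t_0,x_0)=\Gamma(y_0)$. For small $r$, the event $|Y-y_0|\leq r$ forces the path to visit the box $|t-t_0|\leq Cr^2$, $|x-x_0|\leq Cr$, with $C$ independent of $y_0$. After such a visit, the strong Markov property gives $|X_{t_0+Cr^2}-x_0|\leq2Cr$ with probability bounded away from zero. That event has unconditional probability $O(r)$. Hence $\Pr(|Y-y_0|\leq r)=O(r)$, uniformly in these $y_0$. A null set of such points can be covered by intervals centred at its own points and of arbitrarily small total length, so it has probability zero.
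\end{proof}

For the converse, let $V$ be admissible at $\phi$ and put $v=V/\phi$. Let $G_s$ be the $N(0,s)$ density, with $G_s=0$ for $s\leq0$. Define the measure $m(\dd y)=\{2\pi v(y)\}^{1/2}a(y,\phi)\dd y$, so that $f(y;\eta,\phi)\dd y=G_{v(y)}(y-\eta)m(\dd y)$, and put
\[
\Psi(s,z)=\int_\Omega G_{v(y)-s}(y-z)\,m(\dd y).
\]
Then $\Psi(0,\eta)=1$ on $\Omega$. For $0\leq s<s'$, the Chapman--Kolmogorov equation gives
\begin{equation}\label{super}
\int G_{s'-s}(z'-z)\Psi(s',z')\dd z'=\int_{\{v>s'\}}G_{v(y)-s}(y-z)\,m(\dd y)\leq\Psi(s,z).
\end{equation}
The second lemma is a backward uniqueness statement for the heat equation on a half-line \citep[compare][]{ESS2003}. We prove it directly, by a Phragm\'en--Lindel\"of argument of the kind used by \cite{Hardy1933}.

\begin{lemma}\label{lem:backward}
If $s>0$, $[y_0,\infty)\subset\Omega$ and $v>s$ on $(y_0,\infty)$, then $\Psi(s,z)=1$ for almost every $z>y_0$.
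\end{lemma}

\begin{proof}
Translate so that $y_0=0$. Then $A=\{y\in\Omega:v(y)\leq s\}$ is contained in $(-\infty,0]$. Put
\[
k(z)=G_s(z)\{1-\Psi(s,z)\},\qquad L(\zeta)=\int_\R e^{z\zeta/s}k(z)\dd z .
\]
By (\ref{super}), $\int e^{z\xi/s}|k(z)|\dd z\leq2e^{\xi^2/(2s)}$ for real $\xi\geq0$. So $L$ is continuous on ${\rm Re}\,\zeta\geq0$, analytic in the interior, and bounded in modulus by $2\exp\{({\rm Re}\,\zeta)^2/(2s)\}$. For real $\zeta\geq0$, the equality in (\ref{super}) and $\Psi(0,\zeta)=1$ give
\begin{align*}
L(\zeta)&=e^{\zeta^2/(2s)}\int_AG_{v(y)}(y-\zeta)\,m(\dd y)\\
&=\int_A\exp\Bigl\{\frac{y\zeta}{v(y)}-\frac{\zeta^2}{2}\Bigl(\frac1{v(y)}-\frac1s\Bigr)\Bigr\}f(y;0,\phi)\dd y .
\end{align*}
In the sector $|\arg\zeta|\leq\pi/4$ the last exponential has modulus at most one. By analytic continuation, $|L|\leq1$ there. Also $|L|\leq2$ on the imaginary axis. The two remaining sectors of the right half-plane have opening $\pi/4$, and $L$ has order at most $2<4$. By the Phragm\'en--Lindel\"of principle, $L$ is bounded in the right half-plane.

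The part of the integral defining $L$ that comes from $z<0$ is bounded in that half-plane, and hence so is $L_+(\zeta)=\int_0^\infty e^{z\zeta/s}k(z)\dd z$. The function $L_+$ is entire, is bounded in the left half-plane, and tends to zero as $\zeta\to-\infty$. By Liouville's theorem it vanishes. Thus $k=0$ almost everywhere on $(0,\infty)$.
\end{proof}

We also use Kolmogorov's test \citep{Erdos1942,ItoMcKean1965}. If $\psi$ is positive, continuous and nondecreasing on a half-line, the probability that $W_s\geq s^{1/2}\psi(s)$ for arbitrarily large $s$ is zero or one according as $\int^\infty s^{-1}\psi e^{-\psi^2/2}\dd s$ converges or diverges.

\begin{proof}[Proof of Theorem \ref{thm:exist}]
(a) By the law of the iterated logarithm, $|B_s|\leq2(s\log\log s)^{1/2}$ for large $s$. Hence $V(B_s)=o(s)$, and Lemma \ref{lem:construct} applies at every $\phi$.

(b) We discuss right ends, since left ends follow by reflection. Let the right end be $+\infty$. If $V$ is bounded near it, both conditions in (b) hold there, and this end cannot cause (\ref{transient}) to fail. Otherwise $v=V/\phi$ eventually increases strictly to infinity, with a continuous inverse $g$. This end then causes (\ref{transient}) to fail exactly on the event
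\[
E=\{B_s\geq g(s)\text{ for arbitrarily large }s\}.
\]
Two Brownian motions can be coupled so as to agree eventually, so $\Pr(E)$ does not depend on the starting point. If $V(y)/y^2$ does not tend to zero, (B) gives $g(s)=O(s^{1/2})$, and $\Pr(E)=1$ by the law of the iterated logarithm. If it does tend to zero, $\psi(s)=g(s)/s^{1/2}$ is nondecreasing. The substitution $s=v(y)$ gives $\log s=2\log y-2\log\psi$, and hence
\[
\int^\infty\psi e^{-\psi^2/2}\frac{\dd s}{s}
=2\int^\infty v(y)^{-1/2}e^{-y^2/\{2v(y)\}}\dd y-2\int^\infty e^{-\psi^2/2}\dd\psi .
\]
The last integral is finite. Thus $\Pr(E)=0$ if both conditions in (b) hold at this end, and $\Pr(E)=1$ otherwise. Sufficiency now follows from Lemma \ref{lem:construct}.

For necessity at an infinite end, let $V$ be admissible and suppose that $\Pr(E)=1$. Start $B$ at $\eta\in\Omega$. Applying $\Pr(E)=1$ to $B-1$, we see that almost surely $B_s>g(s)$ for arbitrarily large $s$, and by continuity for arbitrarily large rational $s$. By Lemma \ref{lem:backward} with $y_0=g(s)$, almost surely $\Psi(s,B_s)=1$ at all those rational times that are large enough. On the other hand, (\ref{super}) shows that $\Psi(s,B_s)$ is a nonnegative supermartingale. For rational $s_0$, the maximal inequality gives
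\[
\Pr\{\Psi(s,B_s)\geq1\text{ for some rational }s\geq s_0\}\leq\Es\Psi(s_0,B_{s_0})=\int_{\{v>s_0\}}f(y;\eta,\phi)\dd y .
\]
The right side tends to zero as $s_0\to\infty$, a contradiction.

Now let the right end $y^*$ be finite, let $V$ be admissible, and suppose that $V$ does not tend to zero at $y^*$. By (B), we may translate so that $0\in\Omega$ and $v\geq s>0$ on $[0,y^*)$. Consider
\[
F(\zeta)=\int_\Omega\exp\Bigl\{\frac{2y\zeta-\zeta^2}{2v(y)}\Bigr\}f(y;0,\phi)\dd y .
\]
For $|\arg\zeta|<\pi/4$ the exponential has modulus at most $\exp(y^*{\rm Re}\,\zeta/s)$, so $F$ is analytic in this sector. For $0<\zeta<y^*$ the integrand is $f(y;\zeta,\phi)$, so $F\equiv1$. But the exponent is negative throughout $\Omega$ when $\zeta>2y^*$, which gives $F(\zeta)<1$, a contradiction.

(c) The condition at finite ends is part of (b). At $+\infty$, (B) and (b) show that $\rho(y)=y/V(y)^{1/2}$ is eventually nondecreasing and at least one. The integral in (\ref{test}), taken from a large $y_0$ to $y$, is then at least $e^{-\phi\rho(y)^2/2}\log(y/y_0)$. Its convergence implies $\phi\rho(y)^2/2\geq\log\log y-O(1)$. As this holds for every $\phi>0$, we get $\rho(y)^2/\log\log y\to\infty$.
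\end{proof}

\section{Special cases}\label{special}

We first identify the quadratic models that belong to the two familiar subclasses.

\begin{proposition}\label{prop:standard}
(a) The deviance (\ref{quad}) is that of an EDM only if $V$ is affine.

(b) Let $V$ be of class $C^2$ and satisfy the conditions of Theorem \ref{thm:exist}(a). Then (\ref{quad}) is the deviance of a PDM with $a_1$ positive and continuous if and only if, up to an affine change of variable and a constant factor, $V$ is one of
\[
1\ \text{ on }\R,\qquad y\ \text{ on }(0,\infty),\qquad y(1-y)\ \text{ on }(0,1).
\]
\end{proposition}

\begin{proof}
(a) Evaluating an exponential deviance at three values of $\eta$ and taking differences shows that $1/V(y)$ and $y/V(y)$ are both affine functions of $z(y)$. So there is a nontrivial relation $c_0+c_1/V(y)+c_2y/V(y)=0$. Necessarily $c_0\neq0$, and $V$ is affine.

(b) By uniqueness of Laplace transforms, $a_1$ defines a PDM only if
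\[
\Lambda(r)=\int_{\{y:\,d(y,\eta)\leq r^2\}}a_1(y)\dd y
\]
does not depend on $\eta$. Put $\sigma=V^{1/2}$. Since $d(y,\eta)\to\infty$ as $y$ approaches either end of $\Omega$, for small $r$ the domain of integration is an interval $[y_-,y_+]$ with $y_\pm=\eta\pm r\sigma(y_\pm)$. Thus $\Lambda(r)\sim2ra_1(\eta)\sigma(\eta)$, and we may take $a_1=1/\sigma$. Differentiation gives
\[
\Lambda'(r)=\frac1{1-r\sigma'(y_+)}+\frac1{1+r\sigma'(y_-)}=2+V''(\eta)r^2+o(r^2).
\]
Hence $V''$ is constant, and the conditions at the ends leave only the three cases listed.

The first two cases are the normal and reciprocal inverse Gaussian models. In the third, put $y=(1-\cos\omega)/2$ and $\eta=(1-\cos\omega_0)/2$, so that $\dd y/\sigma(y)=\dd\omega$. For $0<\alpha<\pi/2$, the inequality $d(y,\eta)\leq\tan^2\alpha$ is equivalent to $|\omega-\arccos(\cos\alpha\cos\omega_0)|\leq\alpha$. Therefore $\Lambda(r)=2\arctan r$ for every $\eta$, and the model is proper.
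\end{proof}

The second model is inverse Gaussian regression with reciprocal link, written on the scale of the link. The third belongs to the general simplex family of \cite{BNJ1991}. Every other smooth $V$ covered by Theorem \ref{thm:exist}(a) gives a DM that is neither exponential nor proper.

For example, $V(y)=y^\gamma$ on $(0,\infty)$ is admissible at every $\phi$ if $0<\gamma<2$, and at no $\phi$ otherwise. Only $\gamma=1$ gives an EDM or a PDM. The dependence on $\phi$ in Theorem \ref{thm:exist}(b) is real. If $\Omega=\R$ and $V(y)=y^2/\log\log|y|$ for large $|y|$, the integrand in (\ref{test}) is $|y|^{-1}(\log\log|y|)^{1/2}(\log|y|)^{-\phi/2}$. A model then exists exactly when $\phi>2$.

A new model can be written in closed form for $V(y)=1+|y|$ on $\R$. Here $T$ is the exit time from the triangle $t+|x|<\phi$, a boundary of the type studied by \cite{Anderson1960}. For $\eta=0$, the method of images \citep[Ch.~1]{Lerche1986} gives the density of the killed process as
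\[
\varrho(t,x)=\sum_{k\in\mathbb{Z}}(-1)^ke^{2k^2\phi}G_t(x-2k\phi),\qquad 0<t<\phi .
\]
The terms $k$ and $1-k$ cancel on $x=\phi-t$, and symmetry deals with the other side. The density of the time of exit through $x=\phi-t$ is
\[
-\frac12\frac{\partial\varrho}{\partial x}(t,\phi-t)
=\frac{\phi}{t}\,G_t(\phi-t)\sum_{k\geq0}(-1)^k(2k+1)e^{-2k(k+1)\phi(\phi/t-1)} .
\]
We substitute $t=\phi/(1+y)$ and use Jacobi's identity $\sum_{k\geq0}(-1)^k(2k+1)q^{k(k+1)/2}=\prod_{k\geq1}(1-q^k)^3$. By symmetry and Lemma \ref{lem:construct}, for all real $\eta$ and all $\phi>0$,
\begin{equation}\label{triangle}
f(y;\eta,\phi)=\Bigl\{\frac{\phi}{2\pi(1+|y|)}\Bigr\}^{1/2}\prod_{k=1}^\infty\bigl(1-e^{-4k\phi|y|}\bigr)^3\exp\Bigl\{-\frac{\phi(y-\eta)^2}{2(1+|y|)}\Bigr\}.
\end{equation}
The normalising function does not factorise and $V$ is not affine, so this model is neither proper nor exponential. The estimate $\widehat{\bb}$ is the weighted least squares estimate with weights $1/(1+|y_l|)$. For $y\neq0$, $c(y,\cdot)$ is strictly concave, and its derivative falls from $\infty$ to $0$. Hence all the estimates exist and are unique with probability one, as soon as $n$ exceeds the number of regression parameters.

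\section{Power comparisons}\label{power}

Let $\Pi_i$ and $\Pi_i^o$ be the rejection probabilities of the tests based on $S_i$ and $S_i^o$, with a common critical value and no rejection when an estimate fails to exist. In every quadratic DM, (\ref{chain}) gives
\[
\Pi_3^o=\Pi_4\leq\Pi_1\leq\Pi_2^o
\]
at every sample size and every parameter value, with no remainder term. The sizes are ordered in the same way, so this is not a comparison of size-corrected powers. When the precision is known, the four tests are one and the same.

Theorem \ref{thm:order} shows that outside the quadratic class no two of the LR, Wald, score and gradient tests always have nested rejection regions. By Proposition \ref{prop:standard}(a) and Theorem \ref{thm:exist}(b), the only EDMs in the class are the normal model with identity link and the inverse Gaussian model with reciprocal link.

The von Mises model with link $\tan(\theta/2)$, used by \cite{LF2011}, has
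\[
d(y,\eta)=\frac{4(y-\eta)^2}{(1+y^2)(1+\eta^2)}
\]
on the scale of the link. This is not quadratic, so every one of the six differences $S_i-S_j$ takes both signs. The single exception among their 75 settings is consistent with this: for $\phi=1.5$, four regressors and level $1\%$, the gradient test rejected in $2.08\%$ of the samples and the LR test in $1.93\%$.

\section{Concluding remarks}\label{conclusions}

We have classified the exact orderings among the LR, Wald, score and gradient statistics in dispersion regression models. Orderings that involve the expected information single out the normal linear model. The LR and gradient statistics, which use no information matrix, are ordered in a much larger class. For $V$ satisfying (B), the likelihoods for $\eta$ in that class are exactly those of a Brownian motion with drift $\eta$, observed until $tV(X_t/t)$ reaches $\phi$.

The classification concerns all designs and hypotheses at once, and narrower problems can show further coincidences. Take a von Mises random sample with known precision, resultant length $r$, mean direction $\widehat\theta$ and link $\tan(\theta/2)$. For the hypothesis $\theta=0$, the statistics $S_1=2\phi r(1-\cos\widehat\theta)$ and $S_4=2\phi r\sin\widehat\theta\tan(\widehat\theta/2)$ are equal. We have not classified the models in which $S_2^o$ and $S_3^o$ are ordered with respect to each other. Nor have we decided when the normalising function of a quadratic DM is unique, or what replaces Theorem \ref{thm:exist}(b) when $V$ has oscillating tails.

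\begin{thebibliography}{99}
{\small

\bibitem[Anderson(1960)]{Anderson1960}
Anderson, T.W. (1960). A modification of the sequential probability ratio test to reduce the sample size. {\em Annals of Mathematical Statistics} {\bf 31}, 165--197.

\bibitem[Bar-Lev et al.(2002)]{BBL2002}
Bar-Lev, S.K., Bshouty, D., Letac, G. (2002). Normal, gamma and inverse-Gaussian are the only NEFs where the bilateral UMPU and GLR tests coincide. {\em Annals of Statistics} {\bf 30}, 1524--1534.

\bibitem[Bar-Lev and Hoessly(2026)]{BH2026}
Bar-Lev, S.K., Hoessly, L. (2026). Exact two-sided $p$-values in natural exponential families: coincidence, non-uniqueness, and sample-size stability. arXiv:2608.28221.

\bibitem[Barndorff-Nielsen and J{\o}rgensen(1991)]{BNJ1991}
Barndorff-Nielsen, O.E., J{\o}rgensen, B. (1991). Some parametric models on the simplex. {\em Journal of Multivariate Analysis} {\bf 39}, 106--116.

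\bibitem[Berndt and Savin(1977)]{BerndtSavin1977}
Berndt, E.R., Savin, N.E. (1977). Conflict among criteria for testing hypotheses in the multivariate linear regression model. {\em Econometrica} {\bf 45}, 1263--1277.

\bibitem[Breusch(1979)]{Breusch1979}
Breusch, T.S. (1979). Conflict among criteria for testing hypotheses: extensions and comments. {\em Econometrica} {\bf 47}, 203--207.

\bibitem[Buse(1982)]{Buse1982}
Buse, A. (1982). The likelihood ratio, Wald, and Lagrange multiplier tests: an expository note. {\em The American Statistician} {\bf 36}, 153--157.

\bibitem[Christensen et al.(2023)]{CFH2023}
Christensen, S., Fischer, S., Hallmann, O. (2023). Uniqueness of first passage time distributions via Fredholm integral equations. arXiv:2303.05450.

\bibitem[Cordeiro et al.(2021)]{CLB2021}
Cordeiro, G.M., Labouriau, R., Botter, D.A. (2021). An introduction to Bent J{\o}rgensen's ideas. {\em Brazilian Journal of Probability and Statistics} {\bf 35}, 2--20.

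\bibitem[Erd\H{o}s(1942)]{Erdos1942}
Erd\H{o}s, P. (1942). On the law of the iterated logarithm. {\em Annals of Mathematics} {\bf 43}, 419--436.

\bibitem[Escauriaza et al.(2003)]{ESS2003}
Escauriaza, L., Seregin, G., \v{S}ver\'ak, V. (2003). Backward uniqueness for the heat operator in a half-space. {\em Algebra i Analiz} {\bf 15}, 201--214.

\bibitem[Gordon and Hudson(1977)]{GordonHudson1977}
Gordon, L., Hudson, M. (1977). A characterization of the von Mises distribution. {\em Annals of Statistics} {\bf 5}, 813--814.

\bibitem[Hardy(1933)]{Hardy1933}
Hardy, G.H. (1933). A theorem concerning Fourier transforms. {\em Journal of the London Mathematical Society} {\bf 8}, 227--231.

\bibitem[It\^o and McKean(1965)]{ItoMcKean1965}
It\^o, K., McKean, H.P. (1965). {\em Diffusion Processes and their Sample Paths}. Springer, Berlin.

\bibitem[J{\o}rgensen(1987)]{Jorgensen1987}
J{\o}rgensen, B. (1987). Exponential dispersion models (with discussion). {\em Journal of the Royal Statistical Society B} {\bf 49}, 127--162.

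\bibitem[J{\o}rgensen(1997)]{Jorgensen1997}
J{\o}rgensen, B. (1997). {\em The Theory of Dispersion Models}. Chapman and Hall, London.

\bibitem[Labouriau(2020)]{Labouriau2020}
Labouriau, R. (2020). Construction and extension of dispersion models. arXiv:2008.05448 (revised September 2026).

\bibitem[Lemonte and Ferrari(2011)]{LF2011}
Lemonte, A.J., Ferrari, S.L.P. (2011). Local power of the LR, Wald, score and gradient tests in dispersion models. arXiv:1102.4371.

\bibitem[Lerche(1986)]{Lerche1986}
Lerche, H.R. (1986). {\em Boundary Crossing of Brownian Motion}. Lecture Notes in Statistics 40. Springer, Berlin.

\bibitem[Neyman(1949)]{Neyman1949}
Neyman, J. (1949). Contribution to the theory of the $\chi^2$ test. {\em Proceedings of the Berkeley Symposium on Mathematical Statistics and Probability}, 239--273.

\bibitem[Savin(1976)]{Savin1976}
Savin, N.E. (1976). Conflict among testing procedures in a linear regression model with autoregressive disturbances. {\em Econometrica} {\bf 44}, 1303--1315.

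\bibitem[Shepp(1967)]{Shepp1967}
Shepp, L.A. (1967). A first passage problem for the Wiener process. {\em Annals of Mathematical Statistics} {\bf 38}, 1912--1914.

\bibitem[Terrell(2002)]{Terrell2002}
Terrell, G.R. (2002). The gradient statistic. {\em Computing Science and Statistics} {\bf 34}, 206--215.

\bibitem[Whitmore(1983)]{Whitmore1983}
Whitmore, G.A. (1983). A regression method for censored inverse-Gaussian data. {\em Canadian Journal of Statistics} {\bf 11}, 305--315.
}
\end{thebibliography}

\end{document}
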